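# Optimal Rates for Nonnegative Kernel Estimators with Data-Driven Rotations on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel estimator on the sphere $S_d$, $d\ge2$, is obtained by rotating one kernel to each observation and averaging. These rotations are not unique. This article determines how much can be gained by choosing them from the data, when the kernel is a probability density centred at the observation and is allowed to depend on the sample size. For even $s$, over a sufficiently large ball of $s$ times differentiable densities, the best rate for the mean $L_1$ error and the root mean integrated squared error is shown to be
$$\max\{n^{-s/(2s+d)},\ n^{-2/(d+2)}\}.$$
Thus the rate of a class $s$ kernel is attainable if and only if $s(d-2)\le2d$. When the inequality is strict, the asymptotic constant of the mean integrated squared error can be matched as well. On $S_2$ this covers every $s$. For densities that are also bounded away from zero, the second term of the rate becomes $(\log n/n)^{2/d}$. The lower bounds giving the second terms hold even if the kernel and the rotations are chosen with knowledge of the true density.

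**Key words and phrases:** higher order kernel, lower bound, nonnegative kernel, nonparametric density estimation, rotation, spherical data.

**AMS subject classifications:** Primary 62G07; secondary 62H11, 62C20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations on $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$, $d\ge2$, with density $f$ with respect to the surface measure $\mu$. Fix a pole $\eta\in S_d$. Klemelä (n.d., equation (1)) arrives at the spherical kernel estimator through the formula
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK(R_ix),\qquad R_i\text{ a rotation with }R_iX_i=\eta. \tag{1}$$
He then takes $K(x)=c(\kappa)L(\kappa\arccos x\cdot\eta)$, for which the choice of $R_i$ is immaterial. Extending Hall, Watson and Cabrera (1987), he obtains the rate $n^{-s/(2s+d)}$ in $L_1$ and $L_2$ for densities of even smoothness $s$. He also shows that a plug-in choice of $\kappa$ has the same asymptotic mean integrated squared error as the asymptotically optimal deterministic choice. See also Klemelä (2000).

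These results require a class $s$ kernel, which satisfies $\int_0^\infty t^{2j+d-1}L(t)\,dt=0$ for $0<j<s/2$. For $s\ge4$ such a kernel changes sign, and with a nonnegative $L$ the theory stops at $n^{-2/(d+4)}$.

When $K$ is not rotationally symmetric, formula (1) contains a further tuning parameter: each copy of $K$ can be turned about its observation. The question studied here is how far this improves the rate of a nonnegative kernel.

**Definition 1.1** *A probability density $K$ on $S_d$ is centred if $\int xK(x)\,d\mu(x)=\lambda\eta$ for some $\lambda\in\mathbf R$. Let $\mathcal R_n=\mathcal R_n(X_1,\dots,X_n)$ be the set of all functions (1) with a centred density $K$. A rotation estimator is an estimator with values in $\mathcal R_n$.*

Both $K$ and the rotations may depend on the whole sample. However, all observations receive the same weight and congruent kernels. Centring prevents a rotation from acting as a displacement of the observation.

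Several methods are known for accelerating nonnegative kernel estimators with Euclidean data. Terrell and Scott (1980) give up the unit integral, and Abramson (1982) gives each observation its own bandwidth. Samiuddin and El-Sayyad (1990) and Hall and Minnotte (2002) move the observations. Terrell and Scott (1992) use a bandwidth matrix depending on the point of estimation, which can remove the leading bias where the Hessian of $f$ is indefinite. The closest work is that of Doosti and Hall (2016), who reweight or move the observations so as to approach a high order estimator. The idea of fitting to a pilot estimator is taken from them.

None of these operations is available under Definition 1.1, and the mechanism used below is different. The kernel is made so narrow that its bias is small, and the rotations are used to cancel the resulting noise.

In Section 2 the kernel is constructed, and the set of functions obtainable by rotating it is studied. In Section 3 it is proved that, for densities with two bounded derivatives, a rotation estimator matches the $L_2$ risk of any pilot estimator up to an explicit remainder. Section 4 gives the lower bounds and the optimal rates (Theorem 4.2). The longer proofs are in Sections 5–7. The results concern asymptotic risk, and no claim is made about computational cost or small samples.

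The following notation is used. The distribution of $X_1$ is $P$, the empirical distribution is $P_n$, and $\omega_d=\mu(S_d)$. Put
$$T_y=\{u\in S_d:u\perp y\},\qquad U(x,r)=\{y\in S_d:\|x-y\|<r\},\qquad I_y=I-yy^\top.$$
The Frobenius norm and inner product of matrices are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The restrictions to $S_d$ of polynomials of degree at most $N$ form the space $\Pi_N$. For $G:[-1,1]\to\mathbf R$, write $G*\phi(x)=\int G(x\cdot y)\phi(y)\,d\mu(y)$. The letters $c,C$ denote positive constants which may change from line to line.

For $B\ge1$, let $\mathbf G(s,B)$ consist of the $s$ times continuously differentiable densities whose derivatives of orders $0,\dots,s$ along unit speed great circles are bounded by $B$. Let
$$\mathbf G_+(s,B)=\{f\in\mathbf G(s,B):f\ge1/B\}.$$

## 2 The Effect of the Rotations

The average over $u\in T_y$ of the second derivative of a function $p$ in the direction $u$ is $d^{-1}\Delta p(y)$ (Klemelä, n.d., Theorem 3.1). The rotations will act through the deviation from this average.

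Let $\mathcal M_y$ be the space of symmetric matrices $Q$ with $Qy=0$ and trace zero. The trace-free Hessian $Hp(y)\in\mathcal M_y$ is defined by
$$u^\top Hp(y)u=\frac{\partial^2}{\partial\theta^2}p(y\cos\theta+u\sin\theta)\Big|_{\theta=0}-\frac1d\Delta p(y),\qquad u\in T_y.$$
If $A$ is the Euclidean Hessian at $y$ of a smooth extension of $p$, then $Hp(y)=I_yAI_y-d^{-1}\operatorname{tr}(I_yA)I_y$. Hence the entries of $Hp$ belong to $\Pi_{N+2}$ when $p\in\Pi_N$. Also, if $p(y)=q(x\cdot y)$, then
$$Hp(y)=(1-t^2)q''(t)\,(vv^\top-I_y/d),\qquad t=x\cdot y,\quad v=I_yx/\|I_yx\|. \tag{2}$$
By Bochner's formula,
$$\|Hp\|_2\le\|\Delta p\|_2\le N(N+d-1)\|p\|_2,\qquad p\in\Pi_N. \tag{3}$$

Let $\kappa$ be a positive integer, $h=1/\kappa$ and $N=(d+1)\kappa$. Define
$$G(\cos\theta)=c(\kappa)\left(\frac{\cosh1-\cos\kappa\theta}{\cosh h-\cos\theta}\right)^{d+1},$$
where $c(\kappa)$ makes $x\mapsto G(x\cdot\eta)$ a density.

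**Lemma 2.1** *The function $G$ is a polynomial of degree at most $N$. With constants depending only on $d$, for $|t|\le1$,*
$$0<G(t)\le Ch^{-d},\qquad(1-t^2)|G''(t)|\le C_0h^{-2}G(t),\qquad\int\|x-\eta\|^2G(x\cdot\eta)\,d\mu(x)\le Ch^2.$$

Fix $0<\delta<1$ and put $\tau=\delta h^2/C_0$. For $Q\in\mathcal M_y$ define
$$K_{y,Q}(x)=G(x\cdot y)+\tau G''(x\cdot y)\,x^\top Qx.$$
This function belongs to $\Pi_N$. By (2), if $\phi\in L_2$ and $p=G*\phi$, then
$$\int K_{y,Q}\,\phi\,d\mu=p(y)+\tau\langle Q,Hp(y)\rangle. \tag{4}$$

When $Q=uu^\top-I_y/d$ with $u\in T_y$, write $K_{y,u}$ for $K_{y,Q}$. The kernel used in the upper bounds is $K=K_{\eta,e}$ for a fixed $e\in T_\eta$, that is,
$$K(x)=G(x\cdot\eta)+\tau G''(x\cdot\eta)\left[(x\cdot e)^2-\frac{1-(x\cdot\eta)^2}{d}\right]. \tag{5}$$
On the set $x\cdot\eta=t$, the bracket has mean zero and absolute value at most $1-t^2$. Thus $K$ integrates to one and
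$$1-\delta\le K(x)/G(x\cdot\eta)\le1+\delta.$$
So $K$ is a density, and it can be taken as close to rotationally symmetric as desired. It is centred because it is invariant under $x\mapsto2(x\cdot\eta)\eta-x$.

Since $d\ge2$, for every $u\in T_y$ there is a rotation $R$ with $Ry=\eta$ and $Ru=e$, and then $K(Rx)=K_{y,u}(x)$. Therefore
$$\mathcal A=\Big\{\frac1n\sum_{i=1}^nK_{X_i,u_i}:u_i\in T_{X_i}\Big\}\subset\mathcal R_n.$$
This set will be compared with the compact convex set
$$\mathcal C=\Big\{\frac1n\sum_{i=1}^nK_{X_i,Q_i}:Q_i\in\mathcal M_{X_i},\ |Q_i|\le b\Big\},$$
where $b$ is the constant of the next lemma.

**Lemma 2.2** *There is $b\in\,]0,1/d]$, depending only on $d$, with the following properties.*

(i) *For every sample, each $g\in\mathcal C$ is within $L_2$ distance $C/(nh^d)$ of $\mathcal A$, where $C$ depends only on $d$.*

(ii) *If $1/B\le f\le B$, then $\Pr(\mathcal C\not\subset\mathcal A)\le Ch^{-d}\exp(-cnh^d)$, where $c,C$ depend only on $d$ and $B$.*

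The proofs of Lemmas 2.1 and 2.2 are in Section 5.

## 3 Empirical Choice of the Rotations

Let $\tilde f_n$ be any estimator with values in $L_2$. Let $g_n$ be its $L_2$ projection onto $\mathcal C$, and let $\check f_n$ be an element of $\mathcal A$ nearest to $g_n$ in $L_2$. Both steps minimize a continuous function over a compact set, and the minimizers can be selected measurably. Then $\check f_n$ is a rotation estimator with the deterministic kernel (5). Put
$$\epsilon_n=\max\Big\{n^{-2/(d+2)},\frac{\log n}{\sqrt n}\Big\},\qquad\epsilon_n^+=\max\Big\{\Big(\frac{\log n}n\Big)^{2/d},\frac{\log n}{\sqrt n}\Big\}.$$

**Theorem 3.1** *There are constants $C,M\ge1$, depending only on $d,B,\delta$, with the following property. Let $n\ge3$, and assume either*

(i) *$f\in\mathbf G(2,B)$ and $h^2\ge\epsilon_n$, or*

(ii) *$f\in\mathbf G_+(2,B)$ and $h^2\ge M\epsilon_n^+$.*

*Then, for every pilot estimator $\tilde f_n$,*
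$$\big(\mathrm E\|\check f_n-f\|_2^2\big)^{1/2}\le\big(\mathrm E\|\tilde f_n-f\|_2^2\big)^{1/2}+Ch^2.$$

The main step is to show that $\mathcal C$ passes close to $f$. It rests on the following expansion, whose remainder plays the part of the associated delta sequence of Klemelä (n.d.) but involves only the trace-free Hessian.

**Lemma 3.2** *For $0<r\le1$ there are a real function $V_r(x,y)$ and a matrix function $W_r(x,y)$, both vanishing when $\|x-y\|\ge r$, such that every polynomial $p$ satisfies*
$$p(x)=\int V_r(x,y)p(y)\,d\mu(y)+\int\langle W_r(x,y),Hp(y)\rangle\,d\mu(y).$$
*They are jointly measurable in $(r,x,y)$, and $|V_r|\le Cr^{-d}$, $|W_r(x,y)|\le C\|x-y\|^{2-d}$, where $C$ depends only on $d$.*

**Lemma 3.3** *Under assumption (i) of Theorem 3.1, or under (ii) with $M$ sufficiently large,*
$$\mathrm E\min_{g\in\mathcal C}\|g-f\|_2^2\le Ch^4,$$
*where $C$ depends only on $d,B,\delta$.*

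These two lemmas are proved in Section 6.

*Proof of Theorem 3.1.* Let $g_0$ be the projection of $f$ onto $\mathcal C$. Projection onto a closed convex set is a contraction, so
$$\|\check f_n-f\|_2\le\|\check f_n-g_n\|_2+\|\tilde f_n-f\|_2+\|g_0-f\|_2.$$
Lemma 3.3 bounds the last term. In case (i), $nh^{d+2}\ge1$, and the first term is at most $Ch^2$ by Lemma 2.2(i). In case (ii), $nh^d\ge M\log n$, and the two parts of Lemma 2.2 give
$$\mathrm E\|\check f_n-g_n\|_2^2\le Cn^{1-cM}\le C/n\le Ch^4$$
for large $M$. Minkowski's inequality completes the proof. □

**Corollary 3.4** *Let $f$ be a twice continuously differentiable density, let $s\ge2$, and suppose that*
$$\limsup_{n\to\infty}n^{2s/(2s+d)}\,\mathrm E\|\tilde f_n-f\|_2^2\le A.$$
*If $s(d-2)<2d$ and $\kappa=\lfloor\epsilon_n^{-1/2}\rfloor$, then $\check f_n$ satisfies the same bound, with the same $A$. This is also true if $f>0$, $s(d-4)<2d$ and $\kappa=\lfloor(\epsilon_n^+\log n)^{-1/2}\rfloor$.*

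*Proof.* In both cases Theorem 3.1 applies for large $n$, and $h^2=o(n^{-s/(2s+d)})$. □

In particular, the pilot may be the class $s$ plug-in estimator of Klemelä (n.d., Theorem 5.1). On $S_2$, at every twice continuously differentiable density covered by that theorem, its asymptotic risk is matched by rotating a nonnegative kernel which does not depend on $s$.

## 4 Lower Bounds and the Optimal Rates

The rotations do not affect the mean vector of the estimator. This forces the kernel to be narrow, and a narrow kernel cannot smooth out isolated observations or unusually dense clusters.

Let $f_*$ be the infinitely differentiable density which equals $c_*\exp(-1/(x\cdot\eta))$ for $x\cdot\eta>0$ and vanishes elsewhere.

**Theorem 4.1** *In each of the following cases there is $c>0$ such that, with probability tending to one, the inequality holds simultaneously for all $g\in\mathcal R_n$.*

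(i) *Let $d\ge3$. There are densities $f_n$, belonging to $\mathbf G(s,B_s)$ for every $s$ with $B_s$ independent of $n$, such that when sampling from $f_n$,*
$$\|g-f_n\|_1\ge cn^{-2/(d+2)}.$$

(ii) *Let $d\ge3$. When sampling from $f_*$,*
$$\|g-f_*\|_1\ge cn^{-2/(d+2)}(\log n)^{-2}.$$

(iii) *Let $d\ge4$. When sampling from any fixed density $f$ with $\int xf(x)\,d\mu(x)\ne0$,*
$$\|g-f\|_1\ge c(\log n/n)^{2/d},$$
*where $c$ may depend on $f$.*

The proof is in Section 7. Part (iii) needs some condition on $f$, since the uniform density always belongs to $\mathcal R_n$. Parts (ii) and (iii) show that the two conclusions of Corollary 3.4 fail at fixed smooth densities, for every rotation estimator, when $s(d-2)>2d$ and $s(d-4)\ge2d$, respectively.

**Theorem 4.2** *Let $d\ge2$, let $s\ge2$ be even, and let $B$ be sufficiently large depending on $s,d$. Let $\operatorname{Risk}(\hat f_n,f)$ be either $\mathrm E\|\hat f_n-f\|_1$ or $(\mathrm E\|\hat f_n-f\|_2^2)^{1/2}$. With the infimum taken over rotation estimators, as $n\to\infty$,*
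$$\inf_{\hat f_n}\sup_{f\in\mathbf G(s,B)}\operatorname{Risk}(\hat f_n,f)\asymp\max\{n^{-s/(2s+d)},\ n^{-2/(d+2)}\},$$
$$\inf_{\hat f_n}\sup_{f\in\mathbf G_+(s,B)}\operatorname{Risk}(\hat f_n,f)\asymp\max\{n^{-s/(2s+d)},\ (\log n/n)^{2/d}\}.$$

*Proof.* Since $\|\cdot\|_1\le\omega_d^{1/2}\|\cdot\|_2$, it suffices to prove the upper bounds in $L_2$ and the lower bounds in $L_1$. Put $r=n^{-1/(2s+d)}$.

As pilot take the usual kernel estimator with smoothing parameter $1/r$ and a bounded class $s$ kernel supported on $[0,1]$. Let $m_x(\theta)$ be the mean of $f(x\cos\theta+u\sin\theta)$ over $u\in T_x$. The function $(m_x(\theta)-f(x))(\sin\theta/\theta)^{d-1}$ is even, vanishes at zero, and has uniformly bounded derivatives up to order $s$. Taylor's formula and the vanishing moments therefore give bias $O(r^s)$, uniformly over $\mathbf G(s,B)$. The integrated variance is $O(1/(nr^d))=O(r^{2s})$. Theorem 3.1 with the largest admissible $\kappa$ now gives the upper bounds, because $n^{-1/2}\log n=o(r^s)$.

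The lower bound $cr^s$ is the classical one, valid for all estimators. Take $\asymp r^{-d}$ disjoint caps of radius $r$. On each take a smooth function $\varphi_j$ with integral zero, $\|\varphi_j\|_1\asymp r^d$, and derivatives of order $k\le s$ bounded by $Cr^{-k}$. For small $a>0$, the densities $\omega_d^{-1}+ar^s\sum_j\pm\varphi_j$ belong to $\mathbf G_+(s,B)$. Changing one sign gives squared Hellinger distance $O(a^2/n)$, so Assouad's lemma (Devroye, 1987, Chapter 5) gives the bound.

The second terms in the maxima matter only for $d\ge3$ and $d\ge5$, respectively. They follow from Theorem 4.1(i), and from Theorem 4.1(iii) with $f(x)=\omega_d^{-1}(1+x\cdot\eta/2)$. □

The rate $n^{-s/(2s+d)}$ is thus attainable by a rotation estimator in exactly the following dimensions.

| | $s=2$ | $s=4$ | $s=6$ | $s=8$ | $s\ge10$ |
|---|---|---|---|---|---|
| $\mathbf G(s,B)$ | all $d$ | $d\le4$ | $d\le3$ | $d=2$ | $d=2$ |
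| $\mathbf G_+(s,B)$ | all $d$ | $d\le7$ | $d\le5$ | $d\le5$ | $d\le4$ |

## 5 The Proofs for Section 2

*Proof of Lemma 2.1.* Write $G=c(\kappa)(F_1/F_2)^{d+1}$, where $F_1(\cos\theta)=\cosh1-\cos\kappa\theta$ and $F_2(t)=\cosh h-t$. The Chebyshev polynomial of degree $\kappa$ takes the value $\cosh1$ at $\cosh h$. Hence $F_2$ divides $F_1$, and $G$ is a polynomial of degree at most $N$.

On $[-1,1]$ we have $1/2\le F_1\le3$ and $F_2(\cos\theta)\asymp h^2+\theta^2$. After normalization,
$$G(\cos\theta)\asymp h^{d+2}(h^2+\theta^2)^{-d-1},\qquad0\le\theta\le\pi,$$
which gives the first and third bounds. The standard bounds and the differential equation for Chebyshev polynomials give
$$(1-t^2)F_1'(t)^2\le\kappa^2,\qquad(1-t^2)|F_1''(t)|\le2\kappa^2.$$
Moreover, $(1-t^2)/F_2^2\le2/F_2\le4\kappa^2$. The second bound now follows from $G''/G=(\log G)''+((\log G)')^2$. □

Some notation is needed here and in Section 6. Given $0<\gamma\le1$, put $\rho=\gamma h$. Partition $S_d$ into cells $\Omega_j$ of diameter at most $\rho$ and measure at least $c\rho^d$. The Voronoi cells of a maximal $\rho/2$-separated set will do. Let $n_j$ be the number of observations in $\Omega_j$, and put
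$$o_p(y)=\sup_{\|z-y\|\le2\rho}|Hp(z)-Hp(y)|.$$
The following inequality is of the Marcinkiewicz–Zygmund type; compare Mhaskar, Narcowich and Ward (2001).

**Lemma 5.1** *Let $w>0$ satisfy $w(y)\le Aw(x)(1+\|x-y\|/h)^2$ for all $x,y$. For $p\in\Pi_N$, with $C$ depending only on $d$,*
$$\int o_pw\,d\mu\le CA\gamma\int|Hp|w\,d\mu,\qquad\|o_p\|_2\le C\|Hp\|_2.$$

*Proof.* There is a polynomial $\Psi$ such that $\Psi*q=q$ for $q\in\Pi_{N+2}$ and
$$|\Psi'(\cos\theta)|\le CN^{d+2}(1+N\theta)^{-d-4},\qquad0\le\theta\le\pi.$$
This follows from Ivanov, Petrushev and Xu (2010, Theorem 4.2), with $\alpha=\beta=d/2-1$. The gradient of $z\mapsto\Psi(x\cdot z)$ has norm $|\Psi'(\cos\theta)|\sin\theta$, where $\cos\theta=x\cdot z$. Applying the reproducing formula to the entries of $Hp$ therefore gives
$$o_p(y)\le C\gamma h^{-d}\int(1+\|x-y\|/h)^{-d-3}|Hp(x)|\,d\mu(x).$$
The two assertions follow from Fubini's theorem and Young's inequality. □

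*Proof of Lemma 2.2.* **(i)** If $Q\in\mathcal M_y$ and $|Q|\le1/d$, then $Q+I_y/d$ is nonnegative definite with trace one. It is therefore a convex combination of matrices $uu^\top$, $u\in T_y$. Hence $\mathcal C$ lies in the convex hull of $\mathcal A$.

The Shapley–Folkman lemma (Starr, 1969) concerns a sum of $n$ sets in a space of dimension $m$. It states that any point of the convex hull of the sum is a sum of points of the individual convex hulls, all but at most $m$ of which belong to the sets themselves. Apply it to $g$ and the sets $\{n^{-1}K_{X_i,u}:u\in T_{X_i}\}\subset\Pi_N$, for which $m\le Ch^{-d}$.

As in Cassels (1975), replace the exceptional terms by independent random elements of the corresponding sets, with the same means. The expected squared error is at most
$$m\|K\|_2^2/n^2\le Ch^{-2d}/n^2.$$
Some realization satisfies this bound.

**(ii)** A fixed point argument is used, in the spirit of the construction of spherical designs by Bondarenko and Viazovska (2010) and Bondarenko, Radchenko and Viazovska (2013). In the present case the points stay fixed and only directions vary.

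Let $\gamma$ be a sufficiently small constant depending on $d,B$. By Chernoff's inequality, outside an event of probability $Ch^{-d}e^{-cnh^d}$, all cells satisfy
$$\frac{\mu(\Omega_j)}{2B}\le\frac{n_j}n\le2B\mu(\Omega_j),\qquad n_j\ge1/\gamma. \tag{6}$$
The last inequality follows from the first when $nh^d$ exceeds a constant. Otherwise the probability bound is trivial after enlarging $C$. We show that (6) implies $\mathcal C\subset\mathcal A$.

Choose $y_j\in\Omega_j$, let $j(i)$ be the index of the cell containing $X_i$, and put
$$\|p\|_*=\sum_j\frac{n_j}n|Hp(y_j)|,\qquad p\in\Pi_N.$$
For small $\gamma$, Lemma 5.1 with $w=1$ gives
$$\|p\|_*\ge\frac1{2B}\int(|Hp|-o_p)\,d\mu\ge\frac1{4B}\int|Hp|\,d\mu.$$
Consequently, with $C$ depending only on $d$,
$$\frac1n\sum_i|Hp(X_i)-Hp(y_{j(i)})|\le4B\int o_p\,d\mu\le CB^2\gamma\|p\|_*. \tag{7}$$

For each $j$, take an orthonormal basis $e_1,\dots,e_d$ of $y_j^\perp$. Let $(v_\alpha,\bar v_\alpha)$, $\alpha=1,\dots,k$, with $k=d(d-1)$, list the pairs
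$$(e_l,e_m),\qquad\Big(\frac{e_l+e_m}{\sqrt2},\frac{e_l-e_m}{\sqrt2}\Big),\qquad l<m.$$
The matrices $E_{j\alpha}=v_\alpha v_\alpha^\top-\bar v_\alpha\bar v_\alpha^\top$ span $\mathcal M_{y_j}$. Thus $\sum_\alpha|\langle E_{j\alpha},Q\rangle|\ge c_1|Q|$ on that space, with $c_1$ depending only on $d$. Define
$$b=\min\{1/d,\ c_1/(16k)\}.$$

For an array $t=(t_{j\alpha})$ with entries in $[-1,1]$, consider in cell $j$ the $2k$ unit vectors
$$\sqrt{(1+t_{j\alpha})/2}\;v_\alpha\pm\sqrt{(1-t_{j\alpha})/2}\;\bar v_\alpha.$$
Their outer products sum to
$$2(d-1)I_{y_j}+\sum_\alpha t_{j\alpha}E_{j\alpha}. \tag{8}$$
Assign each of these vectors to $k_j=\lfloor n_j/(2k)\rfloor$ observations of the cell, by an allocation not depending on $t$. Assign $e_1$ to the remaining observations, whose number is less than $2k\le2k\gamma n_j$. For small $\gamma$ we have $k_j\ge n_j/(4k)$.

Fix rotations $O_i$ with $O_iy_{j(i)}=X_i$ and operator norm $\|O_i-I\|\le\gamma$. Let $u_i(t)\in T_{X_i}$ be the image under $O_i$ of the vector assigned to $X_i$. Define linear functionals on $\Pi_N$ by
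$$\Phi_t(p)=\frac1n\sum_iu_i(t)^\top Hp(X_i)u_i(t),\qquad\Lambda_t(p)=\sum_{j,\alpha}\frac{k_j}n\,t_{j\alpha}\langle E_{j\alpha},Hp(y_j)\rangle.$$
The first is continuous in $t$ and the second is linear in $t$. By (7), (8) and $\langle I_{y_j},Hp(y_j)\rangle=0$,
$$|\Phi_t(p)-\Lambda_t(p)|\le(CB^2+2+2k)\gamma\|p\|_*\le2b\|p\|_*$$
for small $\gamma$. Also $\max_t\Lambda_t(p)\ge4b\|p\|_*$. By the separation theorem, the compact convex set $\{\Lambda_t\}$ therefore contains every linear functional bounded by $4b\|\cdot\|_*$.

Now let $g\in\mathcal C$ have matrices $Q_i$, and put $\Gamma(p)=n^{-1}\sum_i\langle Q_i,Hp(X_i)\rangle$. By (7), $|\Gamma(p)|\le2b\|p\|_*$ for small $\gamma$. The correspondence
$$t\longmapsto\{t':\Lambda_{t'}=\Gamma-\Phi_t+\Lambda_t\}$$
from the cube to itself thus has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, at which $\Phi_t=\Gamma$. By (4), $g=n^{-1}\sum_iK_{X_i,u_i(t)}\in\mathcal A$. □

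## 6 The Proofs for Section 3

*Proof of Lemma 3.2.* Let $q(t)$ be the mean of $p$ on $\{y:x\cdot y=t\}$. Then $q$ is a polynomial, $q(1)=p(x)$, and $q(x\cdot y)$ is the average of $p(Oy)$ over the rotations $O$ fixing $x$. With $v$ as in (2), the mean of $v^\top Hp(y)v$ on the same set is therefore $(1-1/d)(1-t^2)q''(t)$.

Fix a smooth function $\chi$ equal to one on $[0,1/2]$ and to zero on $[1,\infty[$. Put $\psi(t)=(1-t)\chi(2(1-t)/r^2)$. Since $\psi(1)=0$ and $\psi'(1)=-1$, integration by parts gives
$$q(1)=\int_{-1}^1(\psi q''-\psi''q)\,dt.$$
The image of $\mu$ under $y\mapsto t=x\cdot y$ has density $\omega_{d-1}(1-t^2)^{d/2-1}$. The required identity thus holds with
$$V_r(x,y)=-\frac{\psi''(t)}{\omega_{d-1}(1-t^2)^{d/2-1}},\qquad W_r(x,y)=\frac d{d-1}\,\frac{\psi(t)}{\omega_{d-1}(1-t^2)^{d/2}}\,vv^\top.$$
The bounds follow because $2(1-t)=\|x-y\|^2$, while $\psi''$ is $O(r^{-2})$ and is supported where $r^2/4\le1-t\le r^2/2$. □

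*Proof of Lemma 3.3.* Constants in this proof depend only on $d,B,\delta$, and in particular not on $M$. Taylor's formula along great circles and Lemma 2.1 give $\|G*f-f\|_\infty\le Ch^2$, since the linear term cancels by symmetry. It remains to prove $\mathrm EZ^2\le Ch^4$, where $Z$ is the $L_2$ distance from $G*f$ to $\mathcal C$.

By convexity,
$$Z=\sup_{\|\phi\|_2\le1}\ \min_{g\in\mathcal C}\int(g-G*f)\phi\,d\mu.$$
Put $\nu=P_n-P$. Since $\|G*\phi\|_2\le\|\phi\|_2$, equation (4) gives
$$Z\le\sup_{p\in\Pi_N,\ \|p\|_2\le1}\Big\{\int p\,d\nu-b\tau\int|Hp|\,dP_n\Big\}. \tag{9}$$

*Step 1: localization.* Put $w=f+h^2$ and $\beta=2\sqrt B$. Along a great circle, $w\ge0$ and $|w''|\le B$, which implies $(w')^2\le2Bw$. Therefore
$$|\sqrt{w(x)}-\sqrt{w(y)}|\le\beta\|x-y\|,$$
and Lemma 5.1 applies with $A=\beta^2$. We localize at the scale $\sqrt w$, a device familiar from Fefferman and Phong (1978). With $r(x)=\sqrt{w(x)}/(2\beta)\le1$,
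$$\|x-y\|\le r(x)\quad\Longrightarrow\quad w(x)/4\le w(y)\le4w(x). \tag{10}$$
Use the cells of Section 5 with $\gamma\le1/(2\beta)$, so that $\rho\le r(x)$ for all $x$. Write $J=\int|Hp|w\,d\mu$, and take $\gamma$ small enough that $\int o_pw\,d\mu\le J/2$ for all $p\in\Pi_N$.

Apply Lemma 3.2 with radius $r(x)$ and integrate with respect to $\nu$. This gives
$$\int p\,d\nu=\int Yp\,d\mu+\int\langle\Xi,Hp\rangle\,d\mu+\int e_p\,d\nu, \tag{11}$$
where
$$Y(y)=\int V_{r(x)}(x,y)\,d\nu(x),\qquad\Xi(y)=\int_{\|x-y\|\ge\rho}W_{r(x)}(x,y)\,d\nu(x),$$
$$e_p(x)=\int_{U(x,\rho)}\langle W_{r(x)}(x,y),Hp(y)\rangle\,d\mu(y).$$

*Step 2: removing the supremum.* On $\Omega_j$ define
$$a_n=\frac{P_n(\Omega_j)}{\mu(\Omega_j)},\qquad a=\frac{P(\Omega_j)}{\mu(\Omega_j)},\qquad D=h^2+|a_n-a|\,\mathbf 1\{|a_n-a|>a/2\}.$$
By (10), $w/4\le a+h^2\le4w$. Hence
$$a_n\ge w/8-D,\qquad a_n+a\le10w+D.$$
It follows that
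$$\int|Hp|\,dP_n\ge\int a_n(|Hp|-o_p)_+\,d\mu\ge J/16-\|D\|_2\|Hp\|_2. \tag{12}$$

If $x$ and $y$ are in the same cell, the bound for $W_r$ gives $|e_p(x)|\le C\rho^2(|Hp(y)|+o_p(y))$. By Lemma 5.1,
$$\Big|\int e_p\,d\nu\Big|\le C\rho^2\int(a_n+a)(|Hp|+o_p)\,d\mu\le C_1\gamma^2h^2\big(J+\|D\|_2\|Hp\|_2\big), \tag{13}$$
where $C_1$ does not depend on $\gamma$.

Now fix $\gamma$ so that also $C_1\gamma^2h^2\le b\tau/32$. This choice does not depend on $h$. Put $z(y)=b\tau w(y)/32$. By (11)–(13), the expression in braces in (9) is at most
$$\|Y\|_2+\int(|\Xi|-z)|Hp|\,d\mu+2b\tau\|D\|_2\|Hp\|_2.$$
Using (3), we obtain
$$Z\le\|Y\|_2+C\|D\|_2+Ch^{-2}\|(|\Xi|-z)_+\|_2. \tag{14}$$

*Step 3: the first two terms.* In both cases of the lemma, $nh^4\ge\log^2n\ge1$. In case (i), $nh^{d+2}\ge1$. In case (ii), $w\ge1/B$, $nh^4\ge M^2\log^2n$ and $nh^d\ge M\log n$.

By independence,
$$\mathrm E\|Y\|_2^2\le\frac Cn\int f(x)r(x)^{-d}\,d\mu(x)\le\frac Cn\int w^{1-d/2}\,d\mu.$$
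This is at most $Ch^{2-d}/n$ in case (i) and $C/n$ in case (ii). Both are at most $Ch^4$.

Put $m_j=nP(\Omega_j)$. The fourth central moment of $n_j$ is at most $m_j+3m_j^2$, and $\Pr(|n_j-m_j|>m_j/2)\le2e^{-m_j/12}$. By the Schwarz inequality,
$$\mathrm E\big[(n_j-m_j)^2\,\mathbf 1\{|n_j-m_j|>m_j/2\}\big]\le Ce^{-cm_j}.$$
Therefore
$$\mathrm E\|D\|_2^2\le Ch^4+C(nh^d)^{-2}\exp(-cnh^d\min f).$$
This is at most $Ch^4$ in case (i), and also in case (ii) if $M$ is large.

*Step 4: the last term.* For fixed $y$, $\Xi(y)$ is an average of $n$ independent centred matrices of norm at most $Ch^{2-d}$. By (10), their second moments are at most $C\sigma^2(y)$, where
$$\sigma^2(y)=w(y)\int_\rho^{2r(y)}t^{3-d}\,dt.$$
Suppress the argument $y$, and put $\Theta=n\min\{h^4w^2/\sigma^2,\ h^dw\}$. Bernstein's inequality, applied to each entry, gives
$$\Pr\big(|\Xi|>(1+t)z\big)\le Ce^{-c(1+t)\Theta},\qquad t\ge0.$$
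Integration yields
$$h^{-4}\,\mathrm E(|\Xi|-z)_+^2\le Cw^2\Theta^{-2}e^{-c\Theta}. \tag{15}$$
There are three cases.

- If $d=2$, then $\sigma^2\le Cw^2$, so $\Theta\ge cnh^4\ge c\log^2n$. Thus (15) is at most $C/n\le Ch^4$.
- If $d\ge3$ and (i) holds, then $\sigma^2\le Ch^{3-d}w^{3/2}$. Since $\sqrt w\ge h$, this gives $\Theta\ge cnh^{d+1}\sqrt w\ge c\sqrt w/h$. Thus (15) is at most $Cw^2\Theta^{-4}\le Ch^4$.
- If $d\ge3$ and (ii) holds, then $\sigma^2\le C\log n$ for $d\le4$, and $\sigma^2\le Ch^{4-d}$ for $d\ge5$. Hence $\Theta\ge cM\log n$, and (15) is at most $C/n\le Ch^4$ for large $M$.

Integrating over $y$ and using (14) proves $\mathrm EZ^2\le Ch^4$. □

## 7 Proof of Theorem 4.1

Let $f$ be the sampling density and $m=\int xf(x)\,d\mu(x)$. In all cases below, $\|m\|\ge m_0>0$ for large $n$. Let $\bar X=n^{-1}\sum_iX_i$.

Take $g\in\mathcal R_n$, with $K$ and $\lambda$ as in Definition 1.1. Whatever the rotations, $\int xg(x)\,d\mu(x)=\lambda\bar X$. Since $|\lambda|\le1$,
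$$\|g-f\|_1\ge\|\lambda\bar X-m\|\ge(1-\lambda)m_0-\|\bar X-m\|.$$
Let $r=r_n\to0$ satisfy $\sqrt n\,r^2\to\infty$. With probability tending to one, $\|\bar X-m\|\le m_0r^2/8$. On this event, every $g$ with $1-\lambda>r^2/4$ satisfies
$$\|g-f\|_1\ge m_0r^2/8. \tag{16}$$

If instead $1-\lambda\le r^2/4$, then
$$\int\|x-\eta\|^2K(x)\,d\mu(x)=2(1-\lambda)\le r^2/2.$$
By Markov's inequality, $K$ has mass at least $1/2$ in $U(\eta,r)$. Thus every Borel set $U$ satisfies
$$\int_Ug\,d\mu\ge\frac1{2n}\,\#\{i:U(X_i,r)\subset U\}. \tag{17}$$
In each part, $r$ will be chosen so that (16) implies the assertion. It then remains to treat functions $g$ satisfying (17).

**(i) and (ii).** Take $r=n^{-1/(d+2)}$. Then $\sqrt n\,r^2\to\infty$, since $d\ge3$. Choose $C_2\ge\omega_d$ with $\mu(U(x,t))\le C_2t^d$ for all $t>0$, and put $\epsilon=r^2/(4C_2)$.

Suppose that $f\le\epsilon$ within distance $r$ of a set $A$. Let $U$ be the union of the caps $U(X_i,r)$ with $X_i\in A$. Each of them has $P$-measure at most $1/(4n)$, so (17) gives
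$$\|g-f\|_1\ge\int_U(g-f)\,d\mu\ge P_n(A)/4.$$
If $nP(A)\to\infty$, the right side is at least $P(A)/8$ with probability tending to one.

For (i), take $f_n=(1-\omega_d\epsilon)f_*+\epsilon$ and $A=\{x:x\cdot\eta\le-1/2\}$. The derivatives of $f_n$ of each order are bounded uniformly in $n$, and $P(A)\asymp n^{-2/(d+2)}$.

For (ii), put $l=\log(c_*/\epsilon)\asymp\log n$, and take
$$A=\{x:1/(l+2)\le x\cdot\eta\le1/(l+1)\}.$$
For large $n$, points within distance $r$ of $A$ satisfy $x\cdot\eta\le1/l$, so that $f_*\le\epsilon$ there. Moreover,
$$P(A)\ge e^{-2}\epsilon\,\mu(A)\ge cn^{-2/(d+2)}(\log n)^{-2}.$$

**(iii).** By the Lebesgue differentiation theorem, there are a set $E$ of positive measure and constants $0<a_1\le a_2$ and $r_0>0$ such that
$$a_1r^d\le P(U(x,r))\le P(U(x,2r))\le a_2r^d,\qquad x\in E,\quad r\le r_0.$$
Define $r$ by $nr^d=\alpha\log n$, where $\alpha>0$ is chosen below. Then $\sqrt n\,r^2\to\infty$, since $d\ge4$. A maximal $4r$-separated subset $x_1,\dots,x_J$ of $E$ has $J\ge cr^{-d}$ points, and the caps $U(x_j,2r)$ are disjoint.

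Call the index $j$ crowded if $U(x_j,r)$ contains at least $k=\lceil4a_2nr^d\rceil$ observations. For large $n$ we have $k\le5a_2\alpha\log n$, and the probability of being crowded is at least
$$\binom nk(a_1r^d)^k(1-a_1r^d)^n\ge\Big(\frac{a_1}{5a_2}\Big)^ke^{-2a_1nr^d}\ge n^{-C\alpha},$$
where $C$ depends only on $a_1,a_2$. Fix $\alpha$ with $C\alpha\le1/d$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the number of crowded indices has variance at most its mean. That mean is at least $Jn^{-1/d}\to\infty$. With probability tending to one, there are therefore at least $Jn^{-1/d}/2$ crowded indices. For each of them, (17) gives
$$\int_{U(x_j,2r)}(g-f)\,d\mu\ge\frac k{2n}-a_2r^d\ge a_2r^d.$$
Summing gives $\|g-f\|_1\ge cn^{-1/d}$, which exceeds $r^2$ for large $n$. Together with (16), this proves (iii). □
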